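# Receding Horizon Consensus of Linear Multi-agent Systems with Input Constraints: A Set Covering Approach to the Largest Initial Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded inputs cannot bring exponentially unstable agents to consensus from arbitrary initial states. This paper studies the consensus margin, the largest initial disagreement that some deterministic distributed protocol can always remove. The setting is $M$ identical controllable discrete-time linear agents on a known digraph with a spanning tree, with one exact exchange of messages per sampling period. A receding horizon control (RHC) strategy is designed that is recursively feasible and reaches consensus exponentially, with no condition on the Laplacian spectrum. A bound valid for all protocols is then proved. It is shown that: 1) for unstable scalar agents with symmetric input bounds, the margin equals a weighted covering number of the graph, and the strategy handles every smaller disagreement; 2) for general unstable agents, the same holds up to a graph-independent factor if the dominant eigenvalues are semisimple, and up to a power of $\log M$ otherwise; 3) in the semisimple case, there are digraphs on which every linear protocol falls short of the margin by a factor of order $\log M$. Approximating the margin within a small multiple of $\log M$ is NP-hard.

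## I. INTRODUCTION

Consensus protocols for multi-agent systems (MASs) have to work with limited actuators. The limitation is most severe for exponentially unstable agents. Their disagreement grows while information is still crossing the network, and beyond a certain size no admissible input can remove it. The size of the set of initial states that a protocol can handle is therefore a basic measure of its quality.

Li, Yan, Shi and Liu [1] treated input constraints by receding horizon control (RHC), with terminal costs and sets taken from an inverse optimal static protocol. Their main results [1, Theorems 5 and 7] give constraint satisfaction and consensus from every initially feasible state. They need a symmetrizable Laplacian. For unstable agents they also need its eigenratio to exceed a threshold set by the dynamics. The feasible set is not quantified, and the analysis is carried out on a centralized problem. This paper removes both graph conditions and compares the resulting region with the best that any distributed protocol can offer.

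Three lines of work are related: 1) consensus under saturation, 2) RHC-based consensus, and 3) limits imposed by the network.

Under saturation, global and semi-global results are available for agents without exponentially unstable modes [2], [3]. For unstable agents, matrix inequalities give inner estimates of the region of attraction of a chosen class of controllers [4], [5]. Local results under intermittent communication appear in [6].

Among later RHC schemes, the leader-following design in [7] allows digraphs. For unstable agents it keeps a spectral condition, and it proves feasibility on an unspecified neighborhood. The design in [8] tolerates delays, but starts from a static consensus gain and assumes initial feasibility. The recent schemes [9] and [10] allow heterogeneous agents, which agree on a periodic reference or on an equilibrium.

Without constraints, the eigenratio limits the instability that static protocols can handle [11], and dynamic protocols relax this limit [12]. In distributed computing, chains of indistinguishable configurations give lower bounds for approximate agreement [13], [14], in models without plant dynamics or input constraints. We know of no earlier matching upper and lower bounds, in terms of the graph, on the disagreement that input-constrained agents can remove.

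The paper makes three contributions. All concern controllable agents on a known digraph with a spanning tree.

- **A distributed RHC strategy.** Each agent solves one local problem per step. Feasibility, including initial feasibility, and exponential consensus hold whenever the initial disagreement is below an explicit level (Theorems 1–3). For semi-stable agents any level can be prescribed, and the states converge.
- **Optimality of this level for unstable agents (Theorem 5, the main result).** The level is exactly optimal among deterministic protocols for scalar agents with symmetric input bounds. It is optimal up to a graph-independent factor when the dominant eigenvalues are semisimple, and up to a power of $\log M$ otherwise.
- **The price of linearity and of efficient design (Lemma 5 and Theorem 6).** A linear program gives a design that loses at most a factor $2(1+\ln M)$. In the semisimple case, linear protocols must lose a factor of order $\log M$ on some digraphs. Approximating the optimum within a small multiple of $\log M$ is NP-hard.

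Several tools are borrowed. Constraint tightening comes from robust RHC [15], and the tracking of negotiated references is standard (see [9]). The consensus value is a Choquet integral [16]. The converse combines the series description of null controllable regions [17] with a chain argument of the kind used in [13], [14].

Section II introduces the covering number, and Section III states the problem. Section IV presents the strategy and treats semi-stable subsystems. Section V treats unstable subsystems. Section VI discusses the design conditions, Section VII gives examples, and Section VIII concludes.

*Notation:* $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^m$ in this norm. For $P>0$, $\|x\|_P^2=x^{\rm T}Px$. The complement of a set $S$ of nodes is $S^c$, and $p(S)=\sum_{j\in S}p_j$.

## II. GRAPH THEORY AND PRELIMINARY RESULTS

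### A. Graph Notations and the Covering Number

Let $\mathcal G$ be a digraph on $\mathcal V=\{1,\dots,M\}$, $M\ge2$, that contains a spanning tree. An edge $(j,i)$ lets $j$ send to $i$. Let $d(j,i)$ be the length of a shortest directed path from $j$ to $i$, and let $D$ be the largest finite distance. The radius of $\mathcal G$ is $R_{\mathcal G}=\min_j\max_i d(j,i)$.

A *view* is a pair $\alpha=(i,k)$ of a node and an integer $k\ge0$. It sees the set
$$\mathcal N_\alpha=\mathcal N^i_k=\{j: d(j,i)\le k\}$$
and *omits* all other nodes. A sequence of views $\alpha_1,\dots,\alpha_T$ is a *cover* if each node is omitted by at least one of them, that is, $\bigcap_t\mathcal N_{\alpha_t}=\emptyset$. Necessarily $T\ge2$.

*Weights* are numbers $w_\alpha=w^i_k>0$ that are nonincreasing in $k$ and tend to zero. The *covering number* is the infimal cost of a cover:
$$\tau(w)=\inf_{\text{covers}}\Big(w_{\alpha_1}+2\sum_{t=2}^{T-1}w_{\alpha_t}+w_{\alpha_T}\Big).\tag{1}$$
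It is positive, because a root can be omitted only by a view with $k<D$. Formula (1) makes sense for any nonnegative array $w$, and is monotone and homogeneous in $w$. Deleting a redundant view does not raise the cost, so covers with $T\le M$ suffice.

### B. Preliminary Results for Set Functions

**Definition 1.** Let $\sigma>0$. A nondecreasing set function $\nu$ on $\mathcal V$ with $\nu(\emptyset)=0$ and $\nu(\mathcal V)=1$ is *$(w,\sigma)$-admissible* if, for all views $\alpha$ and sets $S$,
$$\nu(\mathcal N_\alpha^c)\le \frac{w_\alpha}{\sigma},\qquad 1-\nu(\mathcal N_\alpha)\le \frac{w_\alpha}{\sigma},\qquad \nu(S\cup\mathcal N_\alpha^c)-\nu(S)\le\frac{2w_\alpha}{\sigma}.\tag{2}$$

**Lemma 1.** For any weights $w$, there is a $(w,\tau(w))$-admissible function.

*Proof.* Write $\tau=\tau(w)$ and define
$$g(S)=\inf\Big\{w_{\alpha_1}+2\sum_{t=2}^{T}w_{\alpha_t}:\ T\ge1,\ S\cap\bigcap_{t=1}^T\mathcal N_{\alpha_t}=\emptyset\Big\}.$$
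Then $g$ is nondecreasing and $g(\mathcal V)\ge\tau$. Also $g(\emptyset)=0$, since the weights tend to zero.

The single view $\alpha$ gives $g(\mathcal N^c_\alpha)\le w_\alpha$. Appending $\alpha$ to a sequence allowed for $\mathcal N_\alpha$ gives a cover, so $\tau\le g(\mathcal N_\alpha)+w_\alpha$. Appending $\alpha$ to a sequence allowed for $S$ gives $g(S\cup\mathcal N^c_\alpha)\le g(S)+2w_\alpha$. Hence $\nu=\min\{1,g/\tau\}$ is admissible. ∎

Fix a $(w,\sigma)$-admissible $\nu$. The Choquet integral of $\xi\in\mathbb R^M$ is
$$\phi(\xi)=L+\int_L^\infty\nu(\{j:\xi_j>\lambda\})\,d\lambda,\qquad L\le\min\xi .$$
It does not depend on $L$, is nondecreasing in each entry, and lies in $[\min\xi,\max\xi]$.

Suppose that $\max\xi-\min\xi\le\Delta$. For a view $(i,k)$, let $\underline\xi$ and $\overline\xi$ be the smallest and largest entries that it sees. Let $\underline\phi^i_k$ be the value of $\phi$ when all omitted entries are replaced by $\overline\xi-\Delta$. Let $\overline\phi^i_k$ be its value when they are replaced by $\underline\xi+\Delta$. Both numbers depend only on the entries seen. Put
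$$h^i_k=\Delta w^i_k/\sigma\quad(k<D),\qquad h^i_k=0\quad(k\ge D).$$

**Lemma 2.** The intervals $[\underline\phi^i_k,\overline\phi^i_k]$ contain $\phi(\xi)$ and are nested decreasingly in $k$. Moreover,
$$\overline\phi^i_k-\underline\phi^i_k\le2h^i_k,\qquad \overline\phi^i_k\le\overline\xi+h^i_k,\qquad \underline\phi^i_k\ge\underline\xi-h^i_k.\tag{3}$$

*Proof.* Every entry of $\xi$ lies in $[\overline\xi-\Delta,\underline\xi+\Delta]$, so the two modified vectors bracket $\xi$. As $k$ grows, the lower vector increases and the upper one decreases. Monotonicity of $\phi$ gives the first claim.

Write $\alpha=(i,k)$. The level sets of the two vectors can differ only in the following ranges, where $S_\lambda=\{j\in\mathcal N_\alpha:\xi_j>\lambda\}$.

| Range of $\lambda$ | Lower vector | Upper vector | Difference of $\nu$, by (2) |
|---|---|---|---|
| $[\overline\xi-\Delta,\ \underline\xi)$ | $\mathcal N_\alpha$ | $\mathcal V$ | $\le w_\alpha/\sigma$ |
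| $[\underline\xi,\ \overline\xi)$ | $S_\lambda$ | $S_\lambda\cup\mathcal N_\alpha^c$ | $\le 2w_\alpha/\sigma$ |
| $[\overline\xi,\ \underline\xi+\Delta)$ | $\emptyset$ | $\mathcal N^c_\alpha$ | $\le w_\alpha/\sigma$ |

Each outer range has length $\Delta-(\overline\xi-\underline\xi)$. Integration therefore gives $\overline\phi^i_k-\underline\phi^i_k\le2\Delta w_\alpha/\sigma$. The last row gives $\overline\phi^i_k\le\overline\xi+\Delta\nu(\mathcal N_\alpha^c)$, and the first gives $\underline\phi^i_k\ge\underline\xi-\Delta(1-\nu(\mathcal N_\alpha))$.

Thus (3) holds for every $k$ with $\Delta w^i_k/\sigma$ in place of $h^i_k$. For $k\ge D$ the set $\mathcal N^i_k$ is constant while $w^i_k\to0$, so (3) holds with $h^i_k=0$. ∎

## III. PROBLEM FORMULATION

Agent $i$ obeys
$$x^i_{k+1}=Ax^i_k+Bu^i_k,\qquad x_k^i\in\mathbb R^n,\quad u^i_k\in\mathcal U_i\subset\mathbb R^m,\tag{4}$$
where $\mathcal U_i$ is compact and contains $\mu_i\mathbb B$ for some $\mu_i>0$. The spectral radius of $A$ is $\rho$. The two standing assumptions of [1] are in force throughout.

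**Assumption 1.** $(A,B)$ is controllable.

**Assumption 2.** $\mathcal G$ is fixed and has a spanning tree.

At each time, every agent receives one message from each in-neighbor and then chooses its input. The next definition retains only this restriction on the flow of information.

**Definition 2.** A *distributed protocol* is a family of maps that give $u^i_k$ as a function of $(x^j_0)_{j\in\mathcal N^i_{k+1}}$. It is *linear* if all these maps are linear.

Such a protocol may be nonlinear and time-varying. It may use absolute states, the whole graph, unlimited memory and messages of any size. By (4), $x^i_k$ depends only on the initial states in $\mathcal N^i_k$.

For $X=(x^1,\dots,x^M)$, let $\operatorname{dis}(X)=\max_{i,j}\|x^i-x^j\|$. For $\Delta>0$, let
$$\mathcal T_\Delta=\{X:\operatorname{dis}(X)\le\Delta\}.$$

**Definition 3.** A protocol *handles* $\Delta$ if, for every $X_0\in\mathcal T_\Delta$, all inputs satisfy $u^i_k\in\mathcal U_i$ and $\operatorname{dis}(X_k)\to0$. The *consensus margin* $\Delta^*$ is the supremum of the values handled by some distributed protocol. The corresponding supremum over linear protocols is $\Delta^*_{\rm lin}$.

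The aim is to determine $\Delta^*$ and to approach it by RHC.

## IV. CONSTRAINED CONSENSUS STRATEGY AND SEMI-STABLE SUBSYSTEMS

Fix $\Delta$, weights $w$ and a $(w,\sigma)$-admissible $\nu$, and let $X_0\in\mathcal T_\Delta$. Define $z\in\mathbb R^n$ by applying $\phi$ to each coordinate of the initial states. The agents will converge to the trajectory $A^kz$. They begin to steer before they know $z$, and they reserve part of their inputs for later corrections.

### A. Reference Design

Every agent forwards the initial states that it has newly learned, with their labels. At time $k$, agent $i$ therefore knows those in $\mathcal N^i_{k+1}$.

Choose an integer $K\ge D$ and nonincreasing sequences $(r^i_k)_{k\ge0}$ such that
$$r^i_k\ge h^i_k\quad(k\ge0),\qquad r^i_k=0\quad(k\ge K).\tag{5}$$
In each coordinate, the interval
$$I^i_k=[\overline\phi^i_k-r^i_k,\ \underline\phi^i_k+r^i_k]$$
is nonempty by (3). Set $z^i_0=x^i_0$. At time $k$, agent $i$ obtains $z^i_{k+1}$ by projecting each coordinate of $z^i_k$ onto the corresponding interval $I^i_{k+1}$.

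**Lemma 3.** We have $\|z^i_{k+1}-z^i_k\|\le r^i_k-r^i_{k+1}$, and $z^i_k=z$ for $k\ge K$. All $z^i_k$ lie in the smallest coordinate box containing the initial states.

*Proof.* Work in one coordinate, with data $\xi$. By (3), $z^i_0\in I^i_0$. Hence $z^i_k\in I^i_k$ for all $k$.

If the projection moves upward, it stops at the left endpoint of $I^i_{k+1}$. By Lemma 2, this endpoint satisfies
$$\overline\phi^i_{k+1}-r^i_{k+1}\le(\overline\phi^i_k-r^i_k)+(r^i_k-r^i_{k+1})\le z^i_k+r^i_k-r^i_{k+1}.$$
By (3), it is also at most $\max\xi$. Downward moves are symmetric. Finally, $I^i_k=\{\phi(\xi)\}$ for $k\ge K$. ∎

The tracking error $e^i_k=x^i_k-A^kz^i_{k+1}$ obeys
$$e^i_{k+1}=Ae^i_k+Bu^i_k+\varepsilon^i_{k+1},\qquad e^i_0=\varepsilon^i_0,\tag{6}$$
where $\varepsilon^i_k=A^k(z^i_k-z^i_{k+1})$. By Lemma 3,
$$\|\varepsilon^i_k\|\le\delta^i_k:=\|A^k\|(r^i_k-r^i_{k+1}).$$

### B. RHC-based Consensus Strategy

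*1) Input constraints.* Choose a horizon $N$ and matrices $G_0,\dots,G_{N-1}$ with
$$A^N+\sum_{l=0}^{N-1}A^{N-1-l}BG_l=0.\tag{7}$$
By controllability, they exist for $N=n$. Appending zero matrices gives a solution for any larger $N$. For $k\ge-1$ and $0\le l\le N$, put
$$\eta^i_{k,l}=\sum_{j=1}^{l}\|G_{l-j}\|\,\delta^i_{k+j},\qquad \mathcal U^i_{k,l}=\{v: v+\eta^i_{k,l}\mathbb B\subseteq\mathcal U_i\}.$$
The design condition is
$$\bar\eta^i:=\max_{k,l}\eta^i_{k,l}<\mu_i\quad\text{for all } i.\tag{8}$$
Under (8), each $\mathcal U^i_{k,l}$ is compact and contains $(\mu_i-\bar\eta^i)\mathbb B$. Also $\mathcal U^i_{k,0}=\mathcal U_i$.

*2) Terminal constraint.* Choose any $Q>0$ and $R>0$. Let $P>0$ and $F$ be the Riccati solution and the gain of the corresponding linear quadratic regulator (LQR), so that
$$\|e\|_Q^2+\|Fe\|_R^2+\|(A+BF)e\|_P^2=\|e\|_P^2.\tag{9}$$
Let $\mathcal O_i=\{e:\|e\|_P\le\beta_i\}$, with $\beta_i>0$ so small that $F\mathcal O_i\subseteq(\mu_i-\bar\eta^i)\mathbb B$. By (9), $\mathcal O_i$ is invariant under $A+BF$.

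**Problem 1** (agent $i$, time $k$). Minimize
$$\sum_{l=0}^{N-1}\big(\|\hat e_l\|_Q^2+\|v_l\|_R^2\big)+\|\hat e_N\|_P^2$$
subject to
$$\hat e_0=e^i_k,\qquad \hat e_{l+1}=A\hat e_l+Bv_l,\qquad v_l\in\mathcal U^i_{k,l},\qquad \hat e_N\in\mathcal O_i.$$

The agent applies $u^i_k=v_0$ from a minimizer, with ties broken by a fixed rule. This is a distributed protocol in the sense of Definition 2. Problem 1 is convex when $\mathcal U_i$ is convex.

### C. Feasibility Analysis and Consensus Properties

**Theorem 1.** Suppose that (5), (7) and (8) hold. For every $X_0\in\mathcal T_\Delta$, Problem 1 has a solution for all $i$ and all $k\ge0$, and $u^i_k\in\mathcal U_i$.

*Proof.* Drop the index $i$. Introduce a time $k=-1$ with $e_{-1}=0$ and the zero input sequence. This sequence is feasible, and (6) then holds for $k=-1$ as well.

Let $(v_l,\hat e_l)$ be the solution at a time $k\ge-1$. Put $v_N=F\hat e_N$, which lies in $\mathcal U_{k,N}$. At time $k+1$, consider
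$$v'_l=v_{l+1}+G_l\varepsilon_{k+1},\qquad 0\le l<N.\tag{10}$$
We have $v_{l+1}\in\mathcal U_{k,l+1}$ and
$$\eta_{k,l+1}=\|G_l\|\delta_{k+1}+\eta_{k+1,l}.$$
Hence $v'_l\in\mathcal U_{k+1,l}$. By (6) and (7), the new terminal state is $(A+BF)\hat e_N\in\mathcal O$. Thus (10) is feasible, and a minimizer exists by compactness. ∎

**Theorem 2.** Under the same conditions, there are $C>0$ and $\gamma\in(0,1)$, depending on the design, such that
$$\|x^i_k-A^kz\|\le C\gamma^k\operatorname{dis}(X_0)\tag{11}$$
for all $X_0\in\mathcal T_\Delta$ and all $i,k$. After finitely many steps, the input equals the LQR feedback $F(x^i_k-A^kz)$.

*Proof.* Drop $i$, and let $V_k$ be the optimal value. If $e_k\in\mathcal O$, the LQR sequence is feasible. It is the unique unconstrained minimizer, so $V_k=\|e_k\|_P^2$ and $u_k=Fe_k$.

Outside $\mathcal O$, the norm $\|e_k\|$ is bounded away from zero, and the inputs are bounded. There is therefore a constant $C_1$ such that, in both cases,
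$$\|e_k\|_Q^2+\|u_k\|_R^2\le V_k\le C_1\|e_k\|^2.\tag{12}$$
By (6) and (12), $\|e_{k+1}\|\le C_2\|e_k\|+\|\varepsilon_{k+1}\|$. Lemma 3 gives $\|\varepsilon_k\|\le\|A^k\|\operatorname{dis}(X_0)$. Hence $\|e_k\|\le C_3\operatorname{dis}(X_0)$ for $k\le K$.

For $k\ge K$ we have $\varepsilon_{k+1}=0$. The sequence (10) and identity (9) then give $V_{k+1}\le V_k-\|e_k\|_Q^2$. By (12), $V_k$ and $e_k$ decay geometrically.

Finally, $x_k-A^kz=e_k+A^k(z_{k+1}-z)$. The last term has norm at most $\|A^k\|\operatorname{dis}(X_0)$ and vanishes for $k\ge K$. This proves (11). The last claim follows because $e_k\in\mathcal O$ for large $k$. ∎

**Corollary 1.** If $\rho\le1$, the design conditions can be met for every $\Delta$. If $A$ is semi-stable, that is, $A^k$ converges, then all states converge to $\lim_k A^kz$.

*Proof.* Take any weights, $\nu$ from Lemma 1, $K=D$, and $r^i_k=h^i_0$ for $k<D$. Only $\delta^i_{D-1}$ can be nonzero, so $\bar\eta^i\le\delta^i_{D-1}\max_l\|G_l\|$.

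For a controllable pair with $\rho\le1$, every state can be steered to zero in finite time under any positive input bound [18]. Do this for the $n$ coordinate vectors, and pad the input sequences with zeros to a common length $N$. Taking these inputs as the columns of the $G_l$ gives (7) with $\max_l\|G_l\|$ arbitrarily small. Thus (8) can be met. Convergence follows from (11). ∎

Semi-global consensus for such agents is not new. Corollary 1 shows that the same strategy covers the semi-stable case of [1].

## V. CONSENSUS FOR SUBSYSTEMS WITH UNSTABLE DYNAMICS

From now on, $\rho>1$.

### A. Disagreement Handled by the RHC Strategy

Fix a solution of (7), and let $\Gamma=\sum_l\|G_l\|>0$. Define the weights
$$\underline w^i_k=\frac{\mu_i}{\Gamma}\sum_{j\ge k}\frac1{\|A^j\|}.\tag{13}$$

**Theorem 3.** If $\nu$ is $(\underline w,\sigma)$-admissible, the RHC strategy can be designed to handle any $\Delta<\sigma$. In particular, it can handle any $\Delta<\tau(\underline w)$.

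*Proof.* Choose $\theta\in(\Delta/\sigma,1)$. Put $r^i_k=\theta(\underline w^i_k-\underline w^i_K)$ for $k\le K$, and $r^i_k=0$ afterwards. Since $\underline w^i_K\to0$, condition (5) holds for large $K$.

Each $\delta^i_k$ equals $\theta\mu_i/\Gamma$ or zero. Hence $\bar\eta^i\le\theta\mu_i$, which gives (8). Theorems 1 and 2 now apply, and Lemma 1 gives the last claim. ∎

The horizon $N=n$ thus suffices on every graph.

### B. A Bound for All Distributed Protocols

Let $s$ be the largest size of a Jordan block of $A$ whose eigenvalue has modulus $\rho$. Let $J$ be such a block, and let $H\in\mathbb C^{s\times n}$ have full row rank and satisfy $HA=JH$.

The expression $\max\{|yHx|:x\in\mathbb R^n,\ \|x\|\le1\}$ is a norm on complex row vectors $y$. Call $y$ *normalized* if this norm is one. For a normalized $y$, put
$$\overline w^i_k=\sum_{j\ge k}\ \max_{u\in\mathcal U_i}|yJ^{-j-1}HBu|.\tag{14}$$
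Multiplying $y$ by a unit complex number does not change (14). We may therefore fix a real $\hat x$ with $\|\hat x\|=1$ and $yH\hat x=1$.

**Lemma 4.** If a distributed protocol handles $\Delta$, there is a function $f:\mathcal T_\Delta\to\mathbb C$ such that

1. $|f(X)-yHx^i|\le\overline w^i_0$ for all $i$;
2. $|f(X)-f(X')|\le2\overline w_\alpha$ whenever $X$ and $X'$ agree on $\mathcal N_\alpha$.

If the protocol is linear, $f$ is the restriction of a real-linear map.

*Proof.* By (4),
$$yJ^{-k-1}Hx^i_{k+1}-yJ^{-k}Hx^i_k=yJ^{-k-1}HBu^i_k.$$
Hence $yJ^{-k}Hx^i_k$ converges. By consensus, the limit is the same for all $i$. Call it $f(X_0)$. Then
$$|f(X_0)-yJ^{-k}Hx^i_k|\le\overline w^i_k.$$
The case $k=0$ is the first claim. The second follows because $x^i_k$ depends only on the initial states in $\mathcal N^i_k$. For a linear protocol, $f$ is a pointwise limit of linear maps on $\mathcal T_\Delta$, which spans $\mathbb R^{nM}$. ∎

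**Theorem 4.** For every normalized $y$, $\Delta^*\le\tau(\overline w)$.

*Proof.* Let a protocol handle $\Delta$, and take a cover $\alpha_1,\dots,\alpha_T$ with $\overline w$-cost $W$. Write $\mathcal N_t=\mathcal N_{\alpha_t}$ and $S_t=\mathcal N_1\cap\dots\cap\mathcal N_t$.

For an integer $q$ and a set $S$, let $X(q,S)\in\mathcal T_\Delta$ place the agents of $S$ at $q\Delta\hat x$ and all others at $(q+1)\Delta\hat x$.

For $2\le t<T$, the configurations $X(q,S_{t-1})$ and $X(q,S_t)$ agree on $\mathcal N_t$. Since $S_{T-1}\cap\mathcal N_T=\emptyset$, the configurations $X(q,S_{T-1})$ and $X(q+1,\mathcal N_T)$ agree on $\mathcal N_T$. Lemma 4 gives
$$|f(X(q+1,\mathcal N_T))-f(X(q,\mathcal N_1))|\le2\sum_{t=2}^{T}\overline w_{\alpha_t}.$$
The same argument for the reversed cover gives
$$|f(X(q+2,\mathcal N_1))-f(X(q+1,\mathcal N_T))|\le2\sum_{t=1}^{T-1}\overline w_{\alpha_t}.$$
The two right-hand sides add up to $2W$. Sum over $q=0,2,\dots,2p-2$, and use the first claim of Lemma 4 for agent 1:
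$$2p\Delta-2\overline w^1_0\le|f(X(2p,\mathcal N_1))-f(X(0,\mathcal N_1))|\le2pW.$$
Letting $p\to\infty$ gives $\Delta\le W$. ∎

### C. The Consensus Margin

**Theorem 5.** Suppose that Assumptions 1 and 2 hold and $\rho>1$.

1) Let $B=bI$, $\|A\|=\rho$ and $\mathcal U_i=\mu_i\mathbb B$. This includes all scalar agents with symmetric input intervals. Then
$$\Delta^*=\tau(w),\qquad w^i_k=\frac{|b|\mu_i}{\rho-1}\,\rho^{-k}.\tag{15}$$
The RHC strategy can handle every $\Delta<\Delta^*$, with any horizon $N\ge1$.

2) In general, let $\underline\mu\mathbb B\subseteq\mathcal U_i\subseteq\overline\mu\mathbb B$ for all $i$, with $\underline\mu>0$. Give every agent the weights $\omega_k=(1+k)^{1-s}\rho^{-k}$. There are $c_1,c_2>0$, depending only on $A,B,\underline\mu,\overline\mu$, such that
$$c_1\tau(\omega)\le\Delta^*\le c_2(1+\ln M)^{2(s-1)}\,\tau(\omega).\tag{16}$$
The RHC strategy can handle every $\Delta<c_1\tau(\omega)$, with any horizon $N\ge n$. If the dominant eigenvalues are semisimple ($s=1$), it is therefore optimal up to a factor independent of the graph.

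*Proof of Part 1).* Here $\|A^j\|=\rho^j$, so $s=1$. Take $G_0=-A/b$ and all other $G_l$ zero. Then $\Gamma=\rho/|b|$, and (13) gives $\underline w=w$.

For a normalized $y$, we have $\max_{u\in\mathcal U_i}|yHBu|=|b|\mu_i$. Thus (14) gives $\overline w=w$. Theorems 3 and 4 prove the claim.

*Proof of Part 2).* Below, $C$ denotes constants that depend only on $A,B,\underline\mu,\overline\mu$. The Jordan form gives
$$\|A^k\|\le \frac{C}{\omega_k},\qquad \|J^k\|\ge \frac1{C\omega_k},\qquad\|J^{-j}\|\le C(1+j)^{s-1}\rho^{-j}.$$
Take $\mu_i=\underline\mu$ and a fixed solution of (7) for $N=n$, padded with zeros. The first term of (13) gives $\underline w^i_k\ge c_1\omega_k$. Theorem 3 then gives the lower bound.

For the upper bound, take a cover $(i_t,k_t)$, $1\le t\le T\le M$, with $\omega$-cost $W$. Put $\kappa=\min_tk_t$ and $j_t=k_t-\kappa$. Let $y$ be a normalized multiple of a row of $J^\kappa$ of largest norm. Then $yJ^{-\kappa}$ is a multiple of a coordinate row vector, and $\|yJ^{-\kappa}\|\le C\omega_\kappa$.

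By (14), $\overline w^i_k\le C\|yJ^{-k}\|$. Theorem 4, applied with this $y$ and this cover, gives
$$\Delta^*\le C\sum_{t=1}^T\omega_\kappa(1+j_t)^{s-1}\rho^{-j_t}.\tag{17}$$

Let $L=2\ln M/\ln\rho$. Since $\omega_\kappa\rho^{-j}\le(1+j)^{s-1}\omega_{\kappa+j}$, the terms with $j_t\le L$ sum to at most $(1+L)^{2(s-1)}W$. For $j>L$,
$$(1+j)^{s-1}\rho^{-j}\le C\rho^{-j/2}\le C/M.$$
The remaining terms therefore sum to at most $C\omega_\kappa\le CW$. Substituting in (17) and taking the infimum over covers proves (16). ∎

**Remark 1.** Unlike [1, Theorem 7], Theorem 5 needs no symmetrizable Laplacian, no eigenratio bound and no rank condition on $B$. The matrices $Q$ and $R$ are free. In exchange, the design uses the whole graph, and the agents relay labeled states during the first $D$ steps. The cost measures tracking of $A^kz$ and is not the inverse optimal index of [1]. A common clock, an exact model and exact messages are assumed.

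## VI. DISCUSSIONS ON DESIGN CONDITIONS

### A. Linear Protocols and Computational Cost

Evaluating the function of Lemma 1 is a weighted set cover problem. A cheaper design comes from
$$\tau_{\rm f}(w)=\max\{p(\mathcal V):\ p\ge0,\ p(\mathcal N^c_\alpha)\le w_\alpha\text{ for all }\alpha\}.\tag{18}$$
Together, the constraints with $k\ge D$ say that $p$ vanishes outside each $\mathcal N^i_D$. Thus (18) is a linear program with $M$ nonnegative variables and $M(D+1)$ further constraints.

**Lemma 5.**

1. For any weights, $\tau_{\rm f}(w)\le\tau(w)\le2(1+\ln M)\tau_{\rm f}(w)$.
2. If $p$ is optimal, $\nu(S)=p(S)/p(\mathcal V)$ is $(w,\tau_{\rm f}(w))$-admissible.
3. For every normalized $y$, $\Delta^*_{\rm lin}\le\tau_{\rm f}(\overline w)$.

*Proof.* For any cover and feasible $p$,
$$p(\mathcal V)\le\sum_tp(\mathcal N^c_{\alpha_t})\le\sum_tw_{\alpha_t}.$$
This gives the first inequality. The dual of (18) is the fractional problem of covering $\mathcal V$ by the sets $\mathcal N_\alpha^c$ with $k\le D$, where $k=D$ has weight zero. The minimum weight of a set cover of $M$ points is at most $1+\ln M$ times the fractional minimum [19]. Replace each view $(i,D)$ in such a cover by $(i,k)$ with $k\to\infty$. Since (1) counts each weight at most twice, the second inequality follows.

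The second claim follows from (18) and the additivity of $\nu$.

For the third, let a linear protocol handle $\Delta$. On configurations $x^j=\xi_j\hat x$, Lemma 4 gives $\operatorname{Re}f=\sum_j\pi_j\xi_j$ for some real $\pi_j$. Letting all $\xi_j$ be equal and large in the first claim of that lemma gives $\sum_j\pi_j=1$.

For a view $\alpha$, let $S=\{j\notin\mathcal N_\alpha:\pi_j>0\}$. Compare the configuration with $\xi_j=\Delta$ on $S$ and the one with $\xi_j=-\Delta$ on $S$, both zero elsewhere. They agree on $\mathcal N_\alpha$, so $\Delta\pi(S)\le\overline w_\alpha$. Hence $p_j=\Delta\max\{\pi_j,0\}$ is feasible in (18), and $p(\mathcal V)\ge\Delta$. ∎

With this $\nu$, the value $z$ is a weighted average of the initial states. The level in Theorem 3 then drops by a factor of at most $2(1+\ln M)$. The next construction shows that a loss of this order occurs.

**Lemma 6.** Let $\mathcal S$ be a family of proper subsets that covers a finite set $\Omega$. Let $\chi$ and $\chi_{\rm f}$ be its integer and fractional cover numbers. Put $\ell=\lceil\log_\rho|\Omega|\rceil$ and $\omega_k=\rho^{-k}$. There is a digraph with a spanning tree and at most $\ell|\Omega|^2+2\ell|\mathcal S|$ nodes such that
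$$\chi\,\omega_{3\ell-1}\le\tau(\omega)\le2\chi\,\omega_{3\ell-1},\qquad\tau_{\rm f}(\omega)\le\chi_{\rm f}\,\omega_{3\ell-1}.$$

*Proof.* Start with the elements of $\Omega$ as nodes. Join each ordered pair of distinct elements by a *link*, a directed path of $\ell$ edges with new interior nodes. For each $S\in\mathcal S$, add a *tail*, a directed path on $2\ell$ new nodes ending at $i_S$. Its first node receives an edge from every element outside $S$.

Every element $e$ is a root, and its distance to any element or link node is less than $2\ell$. Its distance to the $q$-th node of the tail of $S$ is $q$ if $e\notin S$, and $\ell+q$ if $e\in S$. The views therefore fall into three classes.

- If $k<2\ell$, the weight is at least $\rho^\ell\omega_{3\ell-1}\ge\chi\omega_{3\ell-1}$.
- If $2\ell\le k<3\ell$, the weight is at least $\omega_{3\ell-1}$, and the omitted elements lie in one member of $\mathcal S$.
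- If $k\ge3\ell$, no element is omitted.

A cover contains a view of the first class or at least $\chi$ views of the second. This proves the lower bound.

Conversely, $(i_S,3\ell-1)$ omits each $e\in S$ and the interior nodes of all links ending at $e$. A view $(e,k)$ with $e\in\Omega$ omits all tail nodes, at a weight tending to zero. Every integer or fractional cover of $\Omega$ thus yields one of the digraph. The upper bounds follow from (1) and weak duality. ∎

**Theorem 6.**

1) Fix $A,B,\underline\mu,\overline\mu$ as in Theorem 5, with $s=1$. There are $c_3>0$ and arbitrarily large digraphs with a spanning tree on which
$$\Delta^*\ge c_3(\ln M)\,\Delta^*_{\rm lin}.$$
The RHC strategy achieves a gain of this order.

2) For the agents $x^i_{k+1}=2x^i_k+u^i_k$ with $|u^i_k|\le1$, there is $c_4>0$ such that approximating $\Delta^*$ within a factor $c_4\ln M$ is NP-hard.

*Proof.* 1) Use the standard integrality gap example [20]. Let $\Omega=\mathbb F_2^q\setminus\{0\}$ with $q\ge2$, and let $\mathcal S$ consist of the sets $\{e:a^{\rm T}e=1\}$ for $a\ne0$. A subfamily covers $\Omega$ exactly when its vectors $a$ span $\mathbb F_2^q$, so $\chi=q$. Each element lies in $2^{q-1}$ sets, so $\chi_{\rm f}<2$.

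Lemma 6 gives $\tau(\omega)\ge(q/2)\tau_{\rm f}(\omega)$ on a digraph with $\ln M=O(q)$. Since $s=1$, we have $\overline w^i_k\le C\omega_k$. Lemma 5 then gives $\Delta^*_{\rm lin}\le C\tau_{\rm f}(\omega)$, and Theorem 5 completes the argument.

2) By (15), $\Delta^*=\tau(\omega)$ with $\rho=2$. The digraph of Lemma 6 is built in polynomial time, and its margin determines $\chi$ within a factor two. For any fixed $\epsilon>0$, approximating the set cover number within $(1-\epsilon)\ln n'$, where $n'$ is the instance size, is NP-hard [21]. Since $\ln M=O(\ln n')$, the claim follows. ∎

### B. Constraints from the Network Topology

**Corollary 2.** With $\omega$ as in Theorem 5,
$$\omega_{R_{\mathcal G}-1}\le\tau(\omega)\le2M\omega_{R_{\mathcal G}-1}.$$
For $s=1$, the margin therefore lies between constant multiples of $\rho^{-R_{\mathcal G}}$ and $M\rho^{-R_{\mathcal G}}$.

*Proof.* A node that attains the radius is omitted only by views with $k<R_{\mathcal G}$. Conversely, each node is omitted by some view $(i,R_{\mathcal G}-1)$. ∎

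Allowing $q$ exchanges per sampling period amounts to replacing $\mathcal G$ by the digraph with edges $\{(j,i):1\le d(j,i)\le q\}$. The results thus also cover iterative distributed RHC with a fixed number of exchanges. A centralized controller corresponds to the complete graph.

**Remark 2.** Consider scalar agents with a common bound $|u|\le\mu$, and put $c=|b|\mu/(\rho-1)$. The complete graph has margin $2c$. If an edge $(j,i)$ is missing, the cover $(j,0),(i,1)$ gives $\Delta^*\le c(1+1/\rho)$. In [1] the distributed strategy is analyzed through the centralized one. With one exchange per step, the region of a centralized controller cannot in general be retained.

## VII. EXAMPLES

All values below are derived analytically. The agents are $x^i_{k+1}=\rho x^i_k+u^i_k$ with $|u^i_k|\le1$. Thus $\Delta^*=\tau(w)$, where $w_k=c\rho^{-k}$ and $c=1/(\rho-1)$.

For comparison, suppose that all agents must converge to the free trajectory of one fixed leader $j$. Then $f(X)=x^j$ in Lemma 4. The proof of Lemma 5 shows that such a protocol handles at most $c\rho^{1-R_{\mathcal G}}$.

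### A. The Ring of Five Agents

This is the undirected graph of the first example in [1]. Its nonzero Laplacian eigenvalues are $(5\pm\sqrt5)/2$. A common static gain can therefore give consensus only if $\rho<\sqrt5$, even without constraints.

A view with $k=0$ omits four nodes, one with $k=1$ omits two adjacent nodes, and later views omit none. A cheapest cover uses either one view of each of the first two kinds, or three views with $k=1$. Hence
$$\Delta^*=c\min\{1+1/\rho,\ 4/\rho\}.$$
By symmetry, a uniform $p$ is optimal in (18), so $\tau_{\rm f}(w)=c\min\{5/4,\ 5/(2\rho)\}$. For $\rho=5$, the comparison is as follows.

| Protocol class | Supremum of the disagreement handled |
|---|---|
| Design of [1] | not applicable |
| Following a fixed leader | at most $1/20$ |
| Any linear protocol | at most $1/8$ |
| RHC strategy of Section IV | $1/5$, which is optimal |

In this case Lemma 1 gives $\nu(S)=1/4$ for a single node or an adjacent pair. It gives $\nu(S)=3/4$ for every other nonempty proper subset.

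### B. Trees and Hypercubes

In an undirected tree, the sets $\mathcal N_\alpha$ are subtrees. By the Helly property, every cover contains two disjoint ones. The sets $\mathcal N^i_k$ and $\mathcal N^j_l$ are disjoint exactly when $k+l<d(i,j)$. Therefore
$$\Delta^*=c\big(\rho^{-\lfloor(D-1)/2\rfloor}+\rho^{-\lceil(D-1)/2\rceil}\big).$$

On the hypercube with $M=2^q$ nodes, a uniform $p$ is optimal in (18). Thus
$$\tau_{\rm f}(w)=\frac{c\,2^q}{\max_{0\le k<q}\rho^k\sum_{j>k}\binom qj}.$$
The denominator lies between $((1+\rho)^q-1)/(\rho q)$ and $(1+\rho)^q/\rho$. By Lemma 5, $\Delta^*$ equals $(2/(1+\rho))^q$ up to a factor polynomial in $q$. For $\rho=3$, this is $1/M$ up to logarithms. Following a leader gives at most a constant times $M^{-\log_23}$.

## VIII. CONCLUSIONS

A distributed RHC strategy has been given for controllable input-constrained linear agents on any known digraph with a spanning tree. For unstable agents, a covering number of the graph governs both the disagreement that this strategy removes and the limit for all deterministic protocols. The two coincide for scalar agents with symmetric input bounds. They differ by at most a graph-independent factor when the dominant eigenvalues are semisimple.

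The exact constant for general $(A,B)$ has not been determined. It also remains open whether the logarithmic factor in (16) is needed for nontrivial Jordan blocks, and how the margin changes with noisy messages or an unknown graph.

## REFERENCES

[1] H. Li, W. Yan, Y. Shi, and F. Liu, "Receding horizon consensus of general linear multi-agent systems with input constraints: An inverse optimality approach," arXiv:1601.07972, 2016.

[2] T. Yang, Z. Meng, D. V. Dimarogonas, and K. H. Johansson, "Global consensus for discrete-time multi-agent systems with input saturation constraints," *Automatica*, vol. 50, 2014.

[3] Z. Liu, A. Saberi, A. A. Stoorvogel, and D. Nojavanzadeh, "State synchronization for homogeneous networks of non-introspective agents in presence of input saturation: A scale-free protocol design," arXiv:1908.06535, 2019.

[4] L. Dal Col, I. Queinnec, S. Tarbouriech, and L. Zaccarian, "Regional $H_\infty$ synchronization of identical linear multiagent systems under input saturation," *IEEE Trans. Control of Network Systems*, vol. 6, pp. 789–799, 2019.

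[5] C. Gao and X. He, "Consensus control for multi-agent systems subject to actuator saturations," *Acta Aeronautica et Astronautica Sinica*, 2020.

[6] T. C. Silva and M. A. Hsieh, "Local input-to-state stability for consensus in the presence of intermittent communication and input saturation," arXiv:2605.24132, 2026.

[7] Y. Bian, C. Du, M. Hu, and H. Liu, "Distributed model predicted control of multi-agent systems with applications to multi-vehicle cooperation," arXiv:2009.06889, 2020.

[8] H. Wei, C. Liu, and Y. Shi, "A robust distributed model predictive control framework for consensus of multi-agent systems with input constraints and varying delays," arXiv:2209.08785, 2022.

[9] S. Han, B. Hou, and C. J. Ong, "Output consensus on periodic references for constrained multi-agent systems under a switching network," arXiv:2601.03767, 2026.

[10] N. Bai, T. Liu, Q. Wang, and Z. Duan, "Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems," arXiv:2608.28180, 2026.

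[11] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Automatic Control*, vol. 56, pp. 2262–2275, 2011.

[12] G. Gu, L. Marinovici, and F. L. Lewis, "Consensusability of discrete-time dynamic multiagent systems," *IEEE Trans. Automatic Control*, vol. 57, pp. 2085–2089, 2012.

[13] A. Castañeda, P. Fraigniaud, A. Paz, S. Rajsbaum, M. Roy, and C. Travers, "A topological perspective on distributed network algorithms," arXiv:1907.03565, 2019.

[14] M. Függer, T. Nowak, and M. Schwarz, "Tight bounds for asymptotic and approximate consensus," arXiv:1705.02898, 2017.

[15] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, vol. 37, pp. 1019–1028, 2001.

[16] G. Choquet, "Theory of capacities," *Annales de l'Institut Fourier*, vol. 5, pp. 131–295, 1954.

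[17] T. Hu and Z. Lin, *Control Systems with Actuator Saturation: Analysis and Design*. Birkhäuser, 2001.

[18] E. D. Sontag, "An algebraic approach to bounded controllability of linear systems," *International Journal of Control*, vol. 39, pp. 181–188, 1984.

[19] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, vol. 4, pp. 233–235, 1979.

[20] V. V. Vazirani, *Approximation Algorithms*. Springer, 2001.

[21] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. 46th ACM Symposium on Theory of Computing*, 2014.
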